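# Global convergence and tunnelling for Wasserstein gradient flows with Fisher information regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long time behavior of Wasserstein gradient flows regularized by the Fisher information, and of the one step variational scheme of Li, Lu and Wang. We prove that the dissipation controls the energy gap on every bounded Lipschitz domain, in every dimension, with no convexity assumption on the potential. The flow and the scheme therefore converge exponentially to the global minimizer from all data of finite energy, for every time step. The energies covered include that of the quantum drift-diffusion–Poisson system with arbitrary bounded doping. For a potential energy whose wells have different depths, we determine the best constant as the regularization parameter $\varepsilon$ vanishes. It equals $e^{-(2B+o(1))/\varepsilon}$, where $B$ is the largest Agmon distance from a local minimizer to the region below it. The rate is thus set by a tunnelling action, in place of the barrier height that governs entropic regularization.

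**Keywords.** Gradient flow; Fisher information; Quantum drift-diffusion; Energy dissipation inequality; Agmon distance.

## 1. Introduction

Consider the fourth order equation
$$
\partial_t\rho=\nabla\cdot(\rho\nabla\phi),\qquad \phi=\delta\mathcal E(\rho)-\varepsilon^2\frac{\Delta\sqrt\rho}{\sqrt\rho},\tag{1}
$$
for a probability density $\rho$ on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, with no-flux and Neumann boundary conditions. Here $\delta$ is the first variation and
$$
\mathcal E(\rho)=\int_\Omega\big[\theta\rho\log\rho+U(\rho)+V\rho\big]\,dx+\frac12\iint_{\Omega\times\Omega}W(x,y)\rho(x)\rho(y)\,dx\,dy .
$$
Equation (1) contains the Derrida–Lebowitz–Speer–Spohn (DLSS) equation and the density-gradient model of semiconductors [3]. It is the Wasserstein gradient flow of
$$
\mathcal F(\rho)=\mathcal E(\rho)+\frac{\varepsilon^2}{4}\mathcal I(\rho),\qquad \mathcal I(\rho)=4\int_\Omega|\nabla\sqrt\rho|^2\,dx,
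$$
and it dissipates $\mathcal F$ at the rate $\mathcal D(\rho)=\int\rho|\nabla\phi|^2$.

Li, Lu and Wang [14] used the Fisher information $\mathcal I$ to regularize the gradient flow of $\mathcal E$. Their scheme, with time step $\tau$, is
$$
(\rho^{k+1},m^{k+1})\in\arg\min_{\rho,m}\Big\{\frac1{2\tau}\int_\Omega\frac{|m|^2}{\rho}\,dx+\mathcal F(\rho)\ :\ \rho-\rho^k+\nabla\cdot m=0,\ \ m\cdot\nu=0\Big\},\tag{2}
$$
where $\varepsilon^2=2\tau/\beta^2$ in their notation. See [4] for the version with $\varepsilon=0$. The energy $\mathcal F$ decreases along (2), and the computations in [14] relax to equilibrium even for a double-well potential. We ask whether the global minimum $\mathcal F_*$ is always reached, and how the speed depends on the regularization.

Existing large data results in several dimensions rely on a Bochner identity, and hence on convexity. Gianazza, Savaré and Toscani [7] constructed solutions for a potential energy and proved exponential decay when the equilibrium is uniformly log-concave. The cases of no potential and of a quadratic potential are treated in [12, 16], and discretizations that retain the decay in [15, 18]. The recent semigroup theory [17] concerns $\mathcal E=0$ on convex domains. With Poisson coupling, stability near equilibrium is known in one dimension [19]. Exponential convergence is also known for different dynamics, namely a nonlocal model in one dimension [21] and the Fisher–Rao gradient flow of $\mathcal F$ [6].

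The Fisher–Rao flow dissipates the variance of $\phi$ under $\rho$. To pass from this variance to $\mathcal D(\rho)$, one would like a Poincaré inequality for $\rho$. None is available, because (1) has no maximum principle and $\rho$ may approach vacuum. For the square of an excited eigenfunction of $-\varepsilon^2\Delta+V$, the function $\phi$ is even constant away from the nodal set.

In the present work we prove that, nevertheless,
$$
\mathcal D(\rho)\ge\kappa\,(\mathcal F(\rho)-\mathcal F_*)\tag{3}
$$
with $\kappa>0$, for every potential $V\in L^p(\Omega)$ with $p>d$ (Theorem 1). The inequality extends to sublevel sets of nonlinear energies that are convex under linear interpolation. It gives global exponential convergence of (1) and (2) (Theorem 2).

We then identify the best constant for a continuous potential on a convex domain. If the local minima of $V$ lie at different levels, Theorem 3 shows that
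$$
\lim_{\varepsilon\to0}\varepsilon\log\kappa=-2B,\qquad B=\sup_{V(x)>\min V}\ \inf_{\gamma}\int_\gamma\sqrt{(V-V(x))_+}\,|d\gamma|,
$$
where $\gamma$ runs from $x$ to $\{V<V(x)\}$. The same exponent governs the worst case contraction in one step of (2). This is the Gamow exponent of quantum tunnelling [9]. The result is a counterpart of the theorem of Holley, Kusuoka and Stroock [10] for entropic regularization.

The proof splits $\sqrt\rho$ according to the values of $\phi$. The main new estimate, Lemma 1, says that each piece solves a Schrödinger equation up to an error of size $\sqrt{\mathcal D}$, in a norm that does not degenerate at vacuum. Since the pieces are nonnegative, they can be tested against positive subsolutions. We also use the classical ground state representation, Agmon's estimate [1], and the gap comparison of Kirsch and Simon [13]. The device of freezing $\delta\mathcal E$ comes from the study of mean field Langevin dynamics [5, 20].

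Section 2 proves (3) for a potential energy. Section 3 treats nonlinear energies, the flow and the scheme. Section 4 concerns the limit $\varepsilon\to0$. Examples follow in Section 5 and a discussion in Section 6.

## 2. Energy dissipation inequality

In this section $\mathcal E(\rho)=\int V\rho$ with $V\in L^p(\Omega)$ and $d<p\le\infty$.

### 2.1. Schrödinger operator and local energy

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(\Omega)$, and set $X=H^1(\Omega)\cap L^\infty(\Omega)$ and $r_\pm=\max(\pm r,0)$. Elliptic equations are understood weakly against $H^1(\Omega)$, which encodes the Neumann condition. The operator $H=-\varepsilon^2\Delta+V$ has the form
$$
q(f,g)=\int\varepsilon^2\nabla f\cdot\nabla g+Vfg,\qquad q(f)=q(f,f).
$$
Let $E_0$ be its lowest eigenvalue, $\psi_0>0$ the normalized ground state, and $\lambda>0$ the spectral gap. Then $\mathcal F(\psi^2)=q(\psi)$ and $\mathcal F_*=E_0$.

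The next definition will also be used for nonlinear $\mathcal E$.

**Definition 1** (Regular density). A probability density $\rho=\psi^2$ is *regular* if $\psi\in X$, $\inf\psi>0$, and
$$
-\varepsilon^2\Delta\psi+\delta\mathcal E(\rho)\psi=\phi\psi
$$
for some $\phi\in X$. We call $\phi$ the *local energy*. For $R\in(\mathcal F_*,\infty]$, we denote by $\kappa(R)$ the largest constant for which (3) holds for all regular $\rho$ with $\mathcal F(\rho)\le R$.

No constant below depends on $\inf\psi$ or $\|\phi\|_\infty$.

**Theorem 1** (Energy dissipation inequality). *Let $\gamma=(2-d/p)^{-1}<1$. There is $C=C(\Omega,p)$ such that the following hold with $K=\exp\big(C+C(\|V\|_p/\varepsilon^2)^\gamma\big)$.*

(i) *We have $\psi_0\ge1/K$, $\lambda\ge\varepsilon^2/K$ and $|E_0|\le\varepsilon^2K$. Every nonnegative $\psi\in H^1$ with $\|\psi\|=1$ satisfies $\varepsilon^2\|\psi-\psi_0\|_{H^1}^2\le K(q(\psi)-E_0)$.*

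(ii) *Every regular density satisfies*
$$
\lambda\,(\mathcal F(\rho)-\mathcal F_*)\le\int(\phi-E_0)^2\rho\le K\,\mathcal D(\rho).
$$

We use two known facts.

**(F1)** Let $Q\in L^p(\Omega)$. Solutions of $-\Delta u+Qu=0$ are bounded, and nonnegative nontrivial supersolutions are bounded away from zero. Positive solutions satisfy $u(x)\le Cu(y)$ for $|x-y|\le r\le1$, where $C$ depends only on $\Omega$, $p$ and a bound for $r^{2-d/p}\sup_x\|Q\|_{L^p(B_r(x)\cap\Omega)}$. See [22, 23]. The boundary case reduces to the interior one by bi-Lipschitz flattening and even reflection.

**(F2)** The Neumann heat kernel $p_s$ of $\Omega$ has upper and lower bounds of the form $c\min(s,1)^{-d/2}e^{-c'|x-y|^2/s}$ [8]. Hence there is $C_0\ge1$ such that $p_s\le C_0L^{d/2}p_{Ls}$ for all $s>0$ and $L\ge C_0$.

Fix $L\ge C_0$ so large that
$$
c_0:=(2C_0L^{d/2})^{-1}>e^{-L/56}.\tag{4}
$$

Theorem 1 is invariant under multiplication of $H$ by a positive constant. Given $c_1\in(0,1]$, we multiply by $(\varepsilon'/\varepsilon)^2$, where $\varepsilon'=\min\{1,(c_1\varepsilon^2/\|V\|_p)^\gamma\}$. It therefore suffices to prove the theorem with $K=e^{C/\varepsilon}$ under the normalization
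$$
\varepsilon\le1,\qquad\|V\|_p\le c_1\varepsilon^{d/p},\tag{5}
$$
which we assume for the rest of the section.

For $t\ge1$ set $\|f\|_{(t)}^2=\varepsilon^2\|\nabla f\|^2+t\|f\|^2$ and $q_t=q+t\langle\cdot,\cdot\rangle$. The Hölder and Gagliardo–Nirenberg inequalities give $\int|V|f^2\le C\|V\|_p\|f\|_{H^1}^{d/p}\|f\|^{2-d/p}$. We can thus fix $c_1=c_1(\Omega,p)$ so that
$$
\int|V|f^2\le\frac{c_0}{56}\|f\|_{(1)}^2,\qquad\frac12\|f\|_{(t)}^2\le q_t(f)\le\frac32\|f\|_{(t)}^2,\qquad|E_0|\le\frac12.\tag{6}
$$
Applying (F1) along a chain of balls of radius $\varepsilon$ gives
$$
|\log\psi_0(x)-\log\psi_0(y)|\le C\,(1+|x-y|/\varepsilon).\tag{7}
$$

We also recall the ground state representation. Suppose that $u\in X$, $\inf u>0$ and $Hu=Qu$ with $Q\in L^\infty$. Testing the equation with $fg/u$ yields
$$
q(f,g)=\varepsilon^2\int u^2\,\nabla\frac fu\cdot\nabla\frac gu+\int Qfg,\qquad f,g\in X.\tag{8}
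$$

### 2.2. Splitting by local energy

Fix a regular density $\psi^2$ and put
$$
\eta^2=\varepsilon^2\mathcal D(\psi^2),\qquad w=(\phi-E_0)\psi=(H-E_0)\psi .
$$
For a Lipschitz function $\chi$ on $\mathbb R$, formula (8) with $u=\psi$ gives
$$
q(g)\le\int\phi g^2+(\operatorname{Lip}\chi)^2\eta^2,\qquad g=\chi(\phi)\psi.\tag{9}
$$
We need a similar bound against an arbitrary test function $f$. The direct approach fails because $\nabla(f/\psi)$ is uncontrolled where $\psi$ is small. We first lift $\psi$ to a nearby supersolution.

**Lemma 1.** *Let $\chi$ be bounded and Lipschitz, and let $g=\chi(\phi)\psi$. For all $t\ge1$ and $f\in X$,*
$$
\Big|q(g,f)-\int\phi gf\Big|\le\Big(\operatorname{Lip}\chi+\frac{4\|\chi\|_\infty}{t}\Big)\,\eta\,q_t(f)^{1/2}.
$$

*Proof.* Let $n=(\phi+t)_-\psi$. By (9), $q_t(n)\le\int(\phi+t)n^2+\eta^2\le\eta^2$. Hence $\|n\|\le\sqrt{2/t}\,\eta$ by (6).

Let $z=(H+t)^{-1}n$. The resolvent preserves positivity and $0\le n\le C\psi_0$, so $z\ge0$ and $z\in X$. From $q_t(z)=\langle n,z\rangle$ and (6) we get $q_t(z)^{1/2}\le2\eta/t$.

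The function $u=\psi+z$ solves $(H+t)u=Qu$, where $Q=(\phi+t)_+\psi/u$ is bounded and nonnegative. By (8),
$$
q_t(f,f')=\varepsilon^2\int u^2\,\nabla\frac fu\cdot\nabla\frac{f'}u+\int Qff',\qquad f,f'\in X,\tag{10}
$$
and both terms are nonnegative when $f=f'$. Since $g=\chi(\phi)(u-z)$ and $Qu=(\phi+t)\psi+n$, we have
$$
u\nabla\frac gu=\psi\nabla[\chi(\phi)]-\chi(\phi)\,u\nabla\frac zu,\qquad Qg=(\phi+t)g+\chi(\phi)(n-Qz).
$$
Substituting in (10) gives
$$
\begin{aligned}
q(g,f)-\int\phi gf={}&\varepsilon^2\int\psi\nabla[\chi(\phi)]\cdot u\nabla\frac fu\\
&-\int\chi(\phi)\Big[\varepsilon^2u^2\,\nabla\frac zu\cdot\nabla\frac fu+Qzf\Big]+\int\chi(\phi)\,nf .
\end{aligned}
$$
By Cauchy–Schwarz and (10), the three terms are bounded in absolute value by
$$
(\operatorname{Lip}\chi)\,\eta\,q_t(f)^{1/2},\qquad\|\chi\|_\infty\, q_t(z)^{1/2}q_t(f)^{1/2},\qquad\|\chi\|_\infty\|n\|\|f\|.
$$
Each of the last two is at most $2t^{-1}\|\chi\|_\infty\,\eta\,q_t(f)^{1/2}$. ∎

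We now estimate the high, intermediate and low values of $\phi$ in turn. Constants depend only on $\Omega$ and $p$.

**Lemma 2.** $\int_{\{\phi\ge2\}}\phi^2\psi^2\le C\eta^2$.

*Proof.* Let $t\ge1$. Take $\chi$ equal to $1$ on $[2t,4t]$, zero outside $[t,5t]$ and affine in between, and set $g=\chi(\phi)\psi$. It suffices to prove $\|g\|^2\le C\eta^2/t^3$ and to sum over $t=2^j$, $j\ge0$.

We may assume that $\|g\|^2>\eta^2/t^3$. Then (9) gives $q(g)\le6t\|g\|^2$, so $\|g\|_{(t)}^2\le14t\|g\|^2$.

Consider the nonincreasing function $J(s)=\langle g,e^{s\varepsilon^2\Delta}g\rangle$. At $s_0=1/(28t)$,
$$
J(s_0)\ge\|g\|^2-s_0\varepsilon^2\|\nabla g\|^2\ge\tfrac12\|g\|^2 .
$$
Since $g\ge0$, (F2) and (4) give $J(Ls_0)\ge c_0\|g\|^2>e^{-tLs_0/2}J(0)$. Hence there is $s\in(0,Ls_0)$ with
$$
-J'(s)\le\tfrac t2J(s),\qquad J(s)\ge c_0\|g\|^2 .
$$

Take $f=e^{s\varepsilon^2\Delta}g\ge0$. Then $\|f\|_{(t)}\le\|g\|_{(t)}$ and $\varepsilon^2\int\nabla g\cdot\nabla f=-J'(s)$. Also $\int\phi gf\ge tJ(s)$. Using (6) for the potential term,
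$$
\int\phi gf-q(g,f)\ge\frac t2J(s)-\frac{c_0}{56}\cdot14t\|g\|^2\ge\frac{c_0}4t\|g\|^2 .
$$
By Lemma 1, the left side is at most $5t^{-1}\eta\sqrt{21t}\,\|g\|$. Thus $\|g\|\le C\eta t^{-3/2}$. ∎

We write $Hf\le sf$ when $q(f,g)\le s\langle f,g\rangle$ for all nonnegative $g\in X$.

**Lemma 3.** *Let $-1\le a<b\le3$, $0<\delta\le1$ and $M\ge1$. Suppose that $0\le f\in X$ satisfies*
$$
Hf\le(a-2\delta)f,\qquad\|f\|\le M,\qquad f\ge1\ \text{ on }A:=\{V\le b+2\delta\}.
$$
*Then $\int_{\{a\le\phi\le b\}}\psi^2\le C(\varepsilon\delta)^{-N}M^2\eta^2$, where $N=N(d,p)$.*

*Proof.* Take $\chi$ equal to $1$ on $[a,b]$, zero outside $[a-\delta,b+\delta]$ and affine in between, and set $g=\chi(\phi)\psi$. The subsolution property gives $q_1(f)\le4M^2$. Lemma 1 with $t=1$ then yields
$$
\delta\int_Ag\le\delta\int gf\le\int\phi gf-q(g,f)\le10M\eta/\delta .\tag{11}
$$
Since $\phi\le b+\delta$ where $g\neq0$, inequality (9) gives
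$$
\varepsilon^2\delta\|g\|_{H^1}^2\le\frac{\eta^2}{\delta^2}+\int_A(b+2\delta-V)g^2\le\frac{\eta^2}{\delta^2}+C\|g\|_{L^{2p'}(A)}^2,
$$
where $p'$ is the conjugate exponent of $p$. The space $H^1$ embeds in $L^r$ for some $r>2p'$. Hence $\|g\|_{L^{2p'}(A)}\le C\|g\|_{L^1(A)}^{\omega}\|g\|_{H^1}^{1-\omega}$ for some $\omega\in(0,1)$. We absorb the $H^1$ norm by Young's inequality and insert (11). ∎

**Lemma 4.** *For $0<\ell\le\min(\lambda,1)$,*
$$
\|w\|^2\le C(1+\lambda^{-1})\eta^2+C\int_{\{E_0+\ell/4\le\phi\le2\}}\psi^2 .
$$

*Proof.* Let $v=\chi(\phi)\psi$ with $\chi(r)=\min\{r-E_0,(E_0+\ell/2-r)_+\}$. Then
$$
0\le w-v\le w\,\mathbf 1_{\{\phi\ge E_0+\ell/4\}}.\tag{12}
$$
The spectral gap and (9) give
$$
\lambda\big(\|v\|^2-\langle v,\psi_0\rangle^2\big)\le q(v)-E_0\|v\|^2\le\tfrac\ell2\|v\|^2+\eta^2 .
$$
Since $\langle w,\psi_0\rangle=0$, it follows that
$$
(\lambda-\ell/2)\|v\|^2\le\eta^2+\lambda\langle w-v,\psi_0\rangle^2.\tag{13}
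$$
Thus $\|w\|^2\le4\eta^2/\lambda+6\|w-v\|^2$. We conclude with (12) and Lemma 2. ∎

*Proof of Theorem 1.* (i) By (7), $e^{-C/\varepsilon}\le\psi_0\le e^{C/\varepsilon}$. Let $f=h\psi_0\in X$ be orthogonal to $\psi_0$, and let $\bar h$ be the mean of $h$ over $\Omega$. Poincaré's inequality and (8) give
$$
\|f\|^2\le\int\psi_0^2(h-\bar h)^2\le e^{C/\varepsilon}\varepsilon^2\int\psi_0^2|\nabla h|^2=e^{C/\varepsilon}\big(q(f)-E_0\|f\|^2\big).
$$
Hence $\lambda\ge e^{-C/\varepsilon}$. Next take $f=\psi-\psi_0$ with $\psi\ge0$ and $\|\psi\|=1$. Then $q(f)-E_0\|f\|^2=q(\psi)-E_0$, and
$$
\|f\|^2\le2\big(1-\langle\psi,\psi_0\rangle^2\big)\le2(q(\psi)-E_0)/\lambda .
$$
The remaining claims follow from (6).

(ii) The first inequality follows from the spectral theorem. For the second, set $\ell=\min(\lambda,1)$. Apply Lemma 3 with $a=E_0+\ell/4$, $b=2$, $\delta=\ell/8$ and $f=\psi_0/\inf\psi_0$. Lemma 4 and part (i) then give $\|w\|^2\le e^{C/\varepsilon}\eta^2$. ∎

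Close to the minimum, the best constant can be computed exactly.

**Proposition 1** (Rate near equilibrium). $\lim_{R\downarrow\mathcal F_*}\kappa(R)=\lambda^2/\varepsilon^2$.

*Proof.* Take regular densities $\psi_j^2$ such that $0<e_j:=q(\psi_j)-E_0\to0$ and $\eta_j^2/e_j$ is bounded. By Theorem 1, $\psi_j\to\psi_0$ and $\|w_j\|=O(\eta_j)\to0$.

Fix $\ell$ as in Lemma 4. The integral of $\psi_j^2$ over $\{\phi_j\ge E_0+\ell/4\}$ is at most $16\|w_j\|^2/\ell^2$, so the measure of this set tends to zero. By (12), $(w_j-v_j)/\eta_j\rightharpoonup0$ in $L^2$.

Let $T$ be the inverse of $H-E_0$ on $\psi_0^\perp$, extended by zero. It is compact and has norm $1/\lambda$. By (13),
$$
e_j=\langle w_j,Tw_j\rangle=\langle v_j,Tv_j\rangle+o(\eta_j^2)\le\frac{(1+o(1))\,\eta_j^2}{\lambda(\lambda-\ell/2)} .
$$
Letting $\ell\to0$ proves the lower bound.

For the upper bound, let $\psi_1$ be a normalized second eigenfunction and take $\psi=(\psi_0+s\psi_1)/\sqrt{1+s^2}$. Its local energy is $E_0+\lambda s\psi_1/(\psi_0+s\psi_1)$. As $s\to0$ we have $q(\psi)-E_0\sim\lambda s^2$, and $\eta^2\sim\lambda^3s^2$ by (8). ∎

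**Remark 1** (Comparison with the logarithmic Sobolev inequality). By (8), $\mathcal F(\rho)-\mathcal F_*$ is $\varepsilon^2/4$ times the Fisher information of $\rho$ relative to $\psi_0^2$. Theorem 1 bounds this quantity by its Wasserstein dissipation, just as the logarithmic Sobolev inequality does for the relative entropy.

## 3. Convergence of the flow and of the scheme

### 3.1. Convex energies

We return to the full energy $\mathcal E$, fix $\varepsilon>0$, and assume the following.

- **(A1)** $\theta\ge0$ and $V\in L^p$ for some $p>d$. The function $U\in C^1([0,\infty))$ is convex, and $|U'(r)|\le C(1+r^\alpha)$ with $\alpha\ge0$ and $\alpha(d-2)<1$.
- **(A2)** $W$ is symmetric and $|W(x,y)|\le C|x-y|^{-s}$ with $0\le s<\min(d,3)$. Moreover $\iint W(x,y)f(x)f(y)\ge0$ for all bounded $f$ of mean zero.

Set $V_\rho=V+U'(\rho)+\int W(\cdot,y)\rho(y)\,dy$. The map $\psi\mapsto\rho=\psi^2$ is compact from $H^1$ to $L^r$ for $1\le r<d/(d-2)_+$. By (A1), (A2) and Young's convolution inequality, we can decrease $p$ within $(d,\infty)$ so that $\psi\mapsto V_\rho$ is bounded on bounded sets and weak-to-strong continuous from $H^1$ to $L^p$. In particular $\psi\mapsto\mathcal E(\psi^2)$ is differentiable and weakly sequentially continuous on $H^1$.

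Both $\mathcal E$ and $\mathcal F$ are convex in $\rho$. The tangent to $\mathcal E$ at the uniform density is a potential energy with an $L^p$ potential. Hence $\sqrt\rho$ is bounded in $H^1$ on each sublevel set of $\mathcal F$, and these sets are compact in $L^1$. All minimizers below exist by the direct method. The constraint in (2) means that $\int\xi(\rho-\rho^k)=\int\nabla\xi\cdot m$ for all $\xi\in C^\infty(\mathbb R^d)$.

As in [7], we construct solutions of (1) by the JKO scheme [11],
$$
\mu\ \longmapsto\ \rho\in\arg\min\Big\{\frac1{2h}\mathcal W_2^2(\rho,\mu)+\mathcal F(\rho)\Big\}.\tag{14}
$$
A *variational solution* is a limit, for every $t$, of the piecewise constant interpolations along a sequence $h\to0$.

**Lemma 5.** *Every minimizer of $\mathcal F$ is regular with constant local energy. Every minimizer in (14) is regular and satisfies*
$$
\mu=(\mathrm{id}+h\nabla\phi)_\#\rho,\qquad\mathcal W_2^2(\rho,\mu)=h^2\mathcal D(\rho).
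$$

*Proof.* Let $\varphi$ be Lipschitz and let $\rho=\psi^2$ minimize $\mathcal F+\int\varphi\rho$. Variation of $\psi$ on the unit sphere of $L^2$ gives $-\varepsilon^2\Delta\psi+Q\psi=0$, where
$$
Q=V_\rho+\theta(1+\log\rho)+\varphi-c
$$
on $\{\psi>0\}$. Since $Q_+\in L^p$, (F1) gives $\inf\psi>0$. Then $Q\in L^p$, so $\psi$ is bounded. Thus $\rho$ is regular with $\phi=c-\varphi$. The choice $\varphi=0$ proves the first claim.

By Kantorovich duality, $\frac12\mathcal W_2^2(\rho,\mu)$ is the maximum of $\int\varphi\rho+\int\varphi^c\mu$, where $\varphi^c(y)=\min_x\{\frac12|x-y|^2-\varphi(x)\}$. We may restrict $\varphi$ to the compact convex set of $(\operatorname{diam}\Omega)$-Lipschitz functions vanishing at a fixed point. The expression is concave and continuous in $\varphi$, and $\mathcal F$ is convex. The minimax theorem therefore provides an optimal $\varphi$ for which the minimizer in (14) also minimizes $\mathcal F+h^{-1}\int\varphi\rho$. Hence it is regular with $\phi=c-\varphi/h$. By Brenier's theorem, $\mathrm{id}-\nabla\varphi$ is the optimal map from $\rho$ to $\mu$. ∎

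### 3.2. Convergence

**Theorem 2** (Global exponential convergence). *Assume (A1)–(A2). Let $\mathcal F_*<R<\infty$ and $\mathcal F(\rho^0)\le R$.*

(i) *$\mathcal F$ has a unique minimizer $\rho_*$, and $\|\sqrt\rho-\sqrt{\rho_*}\|_{H^1}^2\le C(\mathcal F(\rho)-\mathcal F_*)$ for all $\rho$.*

(ii) *The constant $\kappa=\kappa(R)$ is positive. If $U=0$ and $W$ is bounded, then also $\kappa(\infty)>0$.*

(iii) *Variational solutions starting from $\rho^0$ exist. Each is a weak solution of (1) in the sense of (17) below, and*
$$
\mathcal F(\rho_t)-\mathcal F_*\le e^{-\kappa t}\big(\mathcal F(\rho^0)-\mathcal F_*\big).
$$

(iv) *For every $\tau>0$, the scheme (2) satisfies*
$$
\mathcal F(\rho^{k+1})-\mathcal F_*\le\Big(1-\frac{\kappa\tau}{4+2\kappa\tau}\Big)\big(\mathcal F(\rho^k)-\mathcal F_*\big).
$$

*Proof.* (i) Let $\rho_*$ be a minimizer. By Lemma 5, $\sqrt{\rho_*}$ is a positive eigenfunction of $-\varepsilon^2\Delta+\delta\mathcal E(\rho_*)$, hence its ground state. If $q_*$ is the form of this operator, convexity of $\mathcal E$ gives $\mathcal F(\rho)-\mathcal F_*\ge q_*(\sqrt\rho)-q_*(\sqrt{\rho_*})$. Now apply Theorem 1(i).

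(ii) Let $\rho=\psi^2$ be regular with $\mathcal F(\rho)\le R$. We have a uniform bound on $\|V_\rho\|_p$, independent of $R$ if $U=0$ and $W$ is bounded. There is no such bound on $\log\rho$, so we truncate it.

For $0<\sigma<1/e$, let $\widetilde{\mathcal F}$ be obtained from $\mathcal F$ by replacing $r\log r$ on $[0,\sigma^2]$ with its tangent at $\sigma^2$. Then $\widetilde{\mathcal F}\le\mathcal F$, and $\mathcal F(\rho)\le\widetilde{\mathcal F}(\rho)+\theta\sigma^2|Z|$ with $Z=\{\psi<\sigma\}$. Set
$$
\widetilde V=V_\rho+\theta\big(1+2\log\max(\psi,\sigma)\big),\qquad\widetilde\phi=\phi+2\theta\log\frac{\max(\psi,\sigma)}{\psi}.
$$
The density $\rho$ is regular for the frozen potential $\widetilde V$, with local energy $\widetilde\phi$. Let $q$, $E_0$, $\psi_0$ and $w=(\widetilde\phi-E_0)\psi$ refer to this potential.

We have $\|\widetilde V\|_p\le C|\log\sigma|$. Let $K$ denote varying quantities of the form $\exp(C|\log\sigma|^\gamma)$, with $C$ independent of $\rho$ and $\sigma$. Since $\gamma<1$, we have $\sigma K\to0$ as $\sigma\to0$. Theorem 1 gives
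$$
\|\psi-\psi_0\|_{H^1}^2+q(\psi)-E_0\le K\|w\|^2,\qquad\|w\|^2\le K\Big(\mathcal D(\rho)+\int_Z|\nabla\psi|^2\Big).\tag{15}
$$
For small $\sigma$ we have $\psi_0\ge1/K\ge2\sigma$, so $\mathbf 1_Z\le K(\psi-\psi_0)^2$. Hölder's and Sobolev's inequalities then give
$$
\int_Z\big(1+|\widetilde V-E_0|\big)\le K\|w\|^2 .
$$
Testing $-\varepsilon^2\Delta\psi+(\widetilde V-E_0)\psi=w$ with $(\sigma-\psi)_+$, we find
$$
\varepsilon^2\int_Z|\nabla\psi|^2\le\sigma^2\int_Z|\widetilde V-E_0|+\sigma|Z|^{1/2}\|w\|\le\sigma K\|w\|^2 .
$$
Fix $\sigma$ so small that this term is absorbed in (15). Then $\|w\|^2\le C\mathcal D(\rho)$. Convexity gives $\widetilde{\mathcal F}(\rho)-\widetilde{\mathcal F}(\rho_*)\le q(\psi)-q(\sqrt{\rho_*})\le q(\psi)-E_0$. Therefore
$$
\mathcal F(\rho)-\mathcal F_*\le q(\psi)-E_0+\theta\sigma^2|Z|\le C\mathcal D(\rho).
$$
Since $E_0$ and $(\widetilde\phi-\phi)\psi$ are uniformly bounded, we also obtain
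$$
\|\phi\psi\|^2\le C\,(1+\mathcal D(\rho)).\tag{16}
$$

(iii) Let $\mathcal F(\mu)\le R$, and let $\mu_s$ be a minimizer in (14) with step $s\le h$. By [2, Lemma 3.1.2 and Theorem 3.1.4], we have $\mathcal F(\mu_h)\le\mathcal F(\mu_s)\le\mathcal F(\mu)$ and
$$
\mathcal F(\mu)-\mathcal F(\mu_h)=\frac{\mathcal W_2^2(\mu_h,\mu)}{2h}+\int_0^h\frac{\mathcal W_2^2(\mu_s,\mu)}{2s^2}\,ds .
$$
By Lemma 5 and (ii), the right side is at least $\kappa h(\mathcal F(\mu_h)-\mathcal F_*)$. Each step thus divides the energy gap by at least $1+\kappa h$.

Let $\rho_h=\psi_h^2$ and $\phi_h$ be the interpolations. The usual bound $\mathcal W_2(\rho_h(t),\rho_h(s))\le C\sqrt{|t-s|+h}$ and [2, Proposition 3.3.1] give a sequence $h\to0$ along which $\psi_h(t)\rightharpoonup\psi(t)$ in $H^1$ for all $t$. For any such limit, lower semicontinuity proves the decay estimate.

To identify the equation, put $m_h=-\rho_h\nabla\phi_h$ and $\Phi_h=\phi_h\psi_h$. By Lemma 5,
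$$
\int_0^t\mathcal D(\rho_h)\le2\big(\mathcal F(\rho^0)-\mathcal F(\rho_h(t))\big).
$$
Together with (16), this bounds $m_h/\psi_h$ and $\Phi_h$ in $L^2((0,T)\times\Omega)$ for each $T$. Along a subsequence, $m_h\rightharpoonup m$ in $L^1$ and $\Phi_h\rightharpoonup\Phi$ in $L^2$. We claim that
$$
\partial_t\rho+\nabla\cdot m=0,\qquad\Phi=-\varepsilon^2\Delta\psi+\delta\mathcal E(\rho)\psi,\qquad m=2\Phi\nabla\psi-\nabla(\Phi\psi),\tag{17}
$$
with the no-flux and Neumann conditions in the weak sense.

The first equation follows from Lemma 5 by Taylor expansion of the test function, since the squared step lengths sum to $O(h)$. The second holds because $\delta\mathcal E(\rho_h)\psi_h$ is bounded and converges strongly in $(H^1)^*$ for each $t$. Testing the second equation with $\psi$, and its discrete version with $\psi_h$, shows that $\iint|\nabla\psi_h|^2\to\iint|\nabla\psi|^2$. So $\psi_h\to\psi$ in $L^2(0,T;H^1)$. The third equation holds at the discrete level by the product rule, and now passes to the limit in distributions.

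Lower semicontinuity also gives
$$
A(t):=\int_0^t\!\!\int\frac{|m|^2}{\rho}\le2\big(\mathcal F(\rho^0)-\mathcal F(\rho_t)\big).\tag{18}
$$

(iv) It suffices to treat $k=0$. Take $(\rho_t,m_t)$ from (iii), set $\omega(t)=\frac2\tau e^{-2t/\tau}$, and define
$$
\bar\rho=\int_0^\infty\omega\rho_t\,dt,\qquad\bar m=\frac\tau2\int_0^\infty\omega m_t\,dt .
$$
Integration by parts in time gives $\bar\rho-\rho^0+\nabla\cdot\bar m=0$, so this pair is admissible in (2). By Jensen's inequality and (18),
$$
\frac1{2\tau}\int\frac{|\bar m|^2}{\bar\rho}\le\frac\tau8\int_0^\infty\omega A'\,dt=\frac14\int_0^\infty\omega A\,dt\le\frac12\int_0^\infty\omega\,\big(\mathcal F(\rho^0)-\mathcal F(\rho_t)\big)\,dt .
$$
Convexity also gives $\mathcal F(\bar\rho)\le\int\omega\mathcal F(\rho_t)\,dt$. Hence
$$
\mathcal F(\rho^1)\le\frac12\mathcal F(\rho^0)+\frac12\int_0^\infty\omega\,\mathcal F(\rho_t)\,dt .
$$
The claim follows from (iii) and $\int_0^\infty\omega e^{-\kappa t}dt=2/(2+\kappa\tau)$. ∎

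**Remark 2** (Asymptotic rate). The JKO iterates enter any sublevel set $\{\mathcal F\le R'\}$ with $R'>\mathcal F_*$ in a time that is bounded uniformly in $h\le1$. For a potential energy, Proposition 1 therefore gives
$$
\limsup_{t\to\infty}\frac1t\log(\mathcal F(\rho_t)-\mathcal F_*)\le-\frac{\lambda^2}{\varepsilon^2}.
$$

## 4. Small regularization and tunnelling

In this section $\Omega$ is convex and $\mathcal E(\rho)=\int V\rho$, with $V\in C(\overline\Omega)$ and $\min V=0$.

### 4.1. Agmon distance and the optimal rate

For $s\ge0$, the Agmon distance $\mathsf d_s(x,y)$ is the infimum of $\int_\gamma\sqrt{(V-s)_+}\,|d\gamma|$ over Lipschitz paths from $x$ to $y$ in $\overline\Omega$. Set
$$
B(x)=\mathsf d_{V(x)}\big(x,\{V<V(x)\}\big),\qquad B=\sup_{V(x)>0}B(x).
$$
Note that $B(x)=0$ unless $x$ is a local minimizer of $V$ in $\overline\Omega$.

Write $\kappa_\varepsilon=\kappa(\infty)$. The worst case relative decrease of the energy in one step of (2) is
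$$
\Gamma(\tau,\varepsilon)=\inf\Big\{\frac{\mathcal F(\rho^0)-\mathcal F(\rho^1)}{\mathcal F(\rho^0)-\mathcal F_*}\ :\ \mathcal F_*<\mathcal F(\rho^0)<\infty\Big\}.
$$

**Theorem 3** (Tunnelling law).

(i) *If $V$ has a unique global minimizer $x_0$, then $\liminf_{\varepsilon\to0}\varepsilon\log\kappa_\varepsilon\ge-2B$.*

(ii) *Suppose that $V$ has more than one local minimizer, and that no two of them lie at the same level. Then $B>0$ and*
$$
\lim_{\varepsilon\to0}\varepsilon\log\kappa_\varepsilon=\lim_{(\tau,\varepsilon)\to(0,0)}\varepsilon\log\frac{\Gamma(\tau,\varepsilon)}{\tau}=-2B .
$$
*In particular, for $\varepsilon^2=2\tau/\beta^2$ with $\beta$ fixed,*
$$
\Gamma=\exp\Big(-\frac{\sqrt2\,\beta B+o(1)}{\sqrt\tau}\Big).
$$

In Theorem 1 we used $\psi_0$ as the subsolution at every energy level. To obtain the sharp exponent, we build a separate subsolution at each level.

Multiplying $H$ by a fixed constant leaves $B/\varepsilon$ unchanged and multiplies $\kappa_\varepsilon$ by that constant. In the next two lemmas and in the proof of (i), we may therefore assume (5) with $p=\infty$. In particular $0\le V\le1$.

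**Lemma 6.** *Let $s\ge0$, $\delta>0$ and $G_s=\mathsf d_s(\cdot,\{V\le s\})$. For all small $\varepsilon$ there is $f\in X$ with*
$$
Hf\le(s+\delta)f,\qquad e^{-G_s/\varepsilon}\le f\le1 .
$$

*Proof.* For $\Lambda>0$ define the Lipschitz function
$$
S(x)=\min_{y\in\overline\Omega}\Big\{G_s(y)+\frac\Lambda2|x-y|^2\Big\}.
$$
Then $0\le S\le G_s$. If $S$ is differentiable at $x\in\Omega$ and $y$ is a minimizer, then $\nabla S(x)=\Lambda(x-y)$. Moreover $|x-y|\le2/\Lambda$, because $G_s$ is $1$-Lipschitz.

Suppose that $V(y)>s$. For small $r$, every path from $y$ to $\{V\le s\}$ crosses the sphere of radius $r$ about $y$. Some $y'\in\overline\Omega$ on this sphere therefore satisfies
$$
G_s(y')\le G_s(y)-r\sqrt{V(y)-s}+o(r).
$$
Minimality of $y$ gives $|\nabla S(x)|^2\ge V(y)-s$, which is trivially true also when $V(y)\le s$. By uniform continuity of $V$, we can fix $\Lambda$ so that $V-|\nabla S|^2\le s+\delta/2$ almost everywhere.

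Next we show that
$$
-\int\nabla S\cdot\nabla g\le\Lambda d\int g\qquad\text{for all }0\le g\in X.\tag{19}
$$
Consider the smooth functions
$$
S_j(x)=-\frac1j\log\int_\Omega e^{-j(G_s(y)+\Lambda|x-y|^2/2)}\,dy .
$$
They satisfy $\nabla^2S_j\le\Lambda I$ and $\nabla S_j(x)=\Lambda(x-\bar y)$, where $\bar y$ is an average of points of $\Omega$. By convexity of $\Omega$, $\partial_\nu S_j\ge0$ on the boundary. The divergence theorem gives (19) for $S_j$. Since $S_j\to S$ weakly in $H^1$, it holds for $S$.

Finally take $f=e^{-S/\varepsilon}$. For $0\le g\in X$, inequality (19) gives
$$
q(f,g)=-\varepsilon\int\nabla S\cdot\nabla(fg)+\int(V-|\nabla S|^2)fg\le(\varepsilon\Lambda d+s+\delta/2)\int fg .
$$
This proves the lemma for $\varepsilon\le\delta/(2\Lambda d)$. ∎

**Lemma 7.** *Let $x_0$ be the unique global minimizer and $\Omega_r=\Omega\cap B_r(x_0)$. For each small $r>0$ and all sufficiently small $\varepsilon$,*
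$$
|\log\psi_0|\le Cr/\varepsilon\ \text{ on }\Omega_r,\qquad\lambda\ge e^{-Cr/\varepsilon},
$$
*with $C$ independent of $r$ and $\varepsilon$.*

*Proof.* Test functions supported near $x_0$ show that $E_0\to0$. Let $v_r>0$ be the minimum of $V$ outside $B_r(x_0)$. If $q(f)\le\frac12v_r\|f\|^2$, then $\int_{\Omega_r}f^2\ge\frac12\|f\|^2$. For $f=\psi_0$, this and (7) prove the first claim.

For the second we may assume that $E_0+\lambda\le v_r/2$. Write a normalized second eigenfunction as $h\psi_0$, and let $\bar h$ be the mean of $h$ over $\Omega_r$. The preceding observation applies to $f=(h-\bar h)\psi_0$, whose norm is at least $1$. Poincaré's inequality on the convex set $\Omega_r$ and (8) give
$$
\frac12\le\int_{\Omega_r}\psi_0^2(h-\bar h)^2\le e^{Cr/\varepsilon}\int\psi_0^2|\nabla h|^2=e^{Cr/\varepsilon}\frac{\lambda}{\varepsilon^2}.
$$
The factor $\varepsilon^2$ is absorbed by increasing $C$. ∎

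### 4.2. Proof of Theorem 3

(i) Fix small $r,\sigma>0$. All estimates below hold for small $\varepsilon$, uniformly over regular densities.

Choose $\delta_0\in(0,1)$ with $\{V\le2\delta_0\}\subset B_r(x_0)$, and put $\ell=\min(\lambda,\delta_0)$. Apply Lemma 3 with $a=E_0+\ell/4$, $b=\delta_0$, $\delta=\ell/8$ and $f=\psi_0/\inf_{\Omega_r}\psi_0$. By Lemma 7,
$$
\int_{\{E_0+\ell/4\le\phi\le\delta_0\}}\psi^2\le e^{Cr/\varepsilon}\eta^2 .\tag{20}
$$

Now let $v\in[\delta_0,2]$. By the definition of $B$, each $x\in\{V\le v\}$ is joined to a point of $\{V<v\}$ by a path of $\mathsf d_v$-length less than $B+\sigma$. Hence $G_s(x')<B+\sigma$ for $x'$ near $x$ and $s$ near $v$. By compactness there is $\delta\in(0,v/4)$, independent of $\varepsilon$, such that
$$
G_{v-4\delta}\le B+\sigma\quad\text{on }\{V\le v+3\delta\}.
$$
Take the function from Lemma 6 with $s=v-4\delta$, and multiply it by $e^{(B+\sigma)/\varepsilon}$. It satisfies the hypotheses of Lemma 3 with $[a,b]=[v-\delta,v+\delta]$. Thus
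$$
\int_{\{|\phi-v|\le\delta\}}\psi^2\le C(\varepsilon\delta)^{-N}e^{2(B+\sigma)/\varepsilon}\eta^2 .
$$
Finitely many of these intervals cover $[\delta_0,2]$. Together with (20) and Lemmas 4 and 7, this gives
$$
\mathcal F(\rho)-\mathcal F_*\le\|w\|^2/\lambda\le e^{(2B+2\sigma+Cr)/\varepsilon}\,\mathcal D(\rho).
$$
Since $r$ and $\sigma$ are arbitrary, (i) follows.

(ii) The hypothesis implies that the global minimizer is unique and that every local minimizer is strict. So $B(x)>0$ at each nonglobal local minimizer, and $B>0$. Part (i) and Theorem 2(iv) give the lower bounds on both limits.

For the upper bounds, let $0<b<B$ and choose $x_1$ with $B(x_1)>b$. Set
$$
v=V(x_1)>0,\qquad G=\mathsf d_v(x_1,\cdot),\qquad Z=\overline{\{V<v\}}.
$$
Since $x_1$ is the only local minimizer at level $v$, we have $\{V\le v\}=\{x_1\}\cup Z$. Also $G\ge B(x_1)$ on $Z$.

Fix a nonnegative $\zeta\in C_c^\infty(\mathbb R^d)$ with $\zeta=0$ on $\{G\le b\}$ and $\zeta>v$ on $Z$. Then $V+\zeta$ attains its minimum $v$ only at $x_1$. Let $\psi$ be the ground state of $H+\zeta$, with eigenvalue $\widetilde E\to v$. The density $\mu=\psi^2$ is regular for $H$, with local energy $\widetilde E-\zeta$.

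We use Agmon's argument. Let $0<\sigma<\min(b,1)$ and $h=e^{(1-\sigma)G/\varepsilon}$. Almost everywhere, $|\nabla G|^2\le(V-v)_+\le V+\zeta-v$. Formula (8) with $f=g=h\psi$ therefore gives
$$
\int\big[\sigma(V+\zeta-v)-(\widetilde E-v)\big]h^2\psi^2\le0 .
$$
For small $\varepsilon$, the bracket is at least $-1$ everywhere and is bounded below by a positive constant on $\{G\ge\sigma\}$. Hence
$$
Y_0:=\int\zeta\mu\le Ce^{-2((1-\sigma)b-\sigma)/\varepsilon},\qquad\mathcal F(\mu)-\mathcal F_*=\widetilde E-Y_0-E_0\to v.\tag{21}
$$
Since $\zeta\ge0$ has bounded Hessian, $|\nabla\zeta|^2\le C\zeta$. So $\mathcal D(\mu)\le CY_0$, and $\kappa_\varepsilon\le CY_0$.

Let $(\rho,m)$ be the result of one step of (2) from $\mu$, and put $Y=\int\zeta(\rho-\mu)$. Comparing with $(\mu,0)$, and using that $\mu$ minimizes $\mathcal F+\int\zeta\rho$, we get
$$
\frac1{2\tau}\int\frac{|m|^2}{\rho}\le\mathcal F(\mu)-\mathcal F(\rho)\le Y .
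$$
The constraint and Cauchy–Schwarz then give
$$
Y^2=\Big(\int\nabla\zeta\cdot m\Big)^2\le2\tau Y\int|\nabla\zeta|^2\rho\le C\tau Y(Y+Y_0).
$$
For small $\tau$ this yields $Y\le C\tau Y_0$, so $\Gamma\le C\tau Y_0$. We insert (21), and let $\sigma\to0$ and $b\uparrow B$. ∎

## 5. Examples

### 5.1. DLSS equation with a double-well potential

One computation in [14] takes $\varepsilon^2=2$ and $V=10(1-x^2)^2$ on an interval, and finds an equilibrium with two bumps. Such a profile is outside the log-concave theory of [7]. Theorem 2 gives exponential convergence of the flow and of (2), at a rate independent of the initial density. By Remark 2, the asymptotic rate for the energy along the flow is at least $\lambda^2/2$.

### 5.2. Quantum drift-diffusion–Poisson system

Let $d\le4$ and $\theta\ge0$. Let $W$ be the Dirichlet Green function of $-\Delta$, and let $V$ be the potential generated by any bounded doping profile. Then (A1)–(A2) hold. Every variational solution with insulating boundary conditions converges exponentially to thermal equilibrium. No smallness of the data or of the doping is needed, and $\Omega$ need not be convex. One may add the internal energy $\rho^m/(m-1)$ for any $m>1$ when $d\le2$, and for $1<m<2$ when $d=3$.

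### 5.3. A thin barrier

Let $\Omega$ be an interval on which $V$ has exactly two local minimizers $x_0<x_1$, with $V(x_0)<V(x_1)$. Put $x_*=\sup\{x:V(x)<V(x_1)\}$. Then
$$
B=\int_{x_*}^{x_1}\sqrt{V(x)-V(x_1)}\,dx\le(x_1-x_*)\sqrt{\mathsf h},
$$
where $\mathsf h$ is the height of the barrier above $V(x_1)$. With entropic regularization at temperature $\theta$, the corresponding rate is $e^{-(\mathsf h+o(1))/\theta}$, whatever the width [10]. With Fisher information regularization, the exponent $B$ tends to zero as a barrier of fixed height becomes thin.

## 6. Discussion

For the convex energies considered here, Fisher information regularization makes the Wasserstein gradient flow and the scheme (2) converge exponentially to the global minimizer, regardless of the shape of the potential. For a potential energy, the optimal rate is a tunnelling factor far from equilibrium and the squared spectral gap, divided by $\varepsilon^2$, close to it.

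The results concern the scheme in continuous space, and we have not proved a version that is uniform in the mesh size. Theorem 3 identifies the worst instantaneous rate. It bounds relaxation times from above but does not determine the exit time from a given well. We also leave open the sharp exponent for wells of equal depth, and the uniqueness of weak solutions of (1).
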